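\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\qed}{\phantom{.} \hfill $\square$ \medskip}

\begin{document}

\title{Bicycle Codes of Weight Six Beyond the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Abelian Two-Block Group Algebra (2BGA) codes with stabilizer generators of weight six can have a minimum distance polynomially larger than the square root of their length. Specifically, we give an explicit infinite family of binary Bivariate Bicycle codes, and one of binary Generalised Bicycle codes, each defined by two trinomials, with parameters $[[N, N^{1/3+o(1)}, N^{\alpha/3+o(1)}]]$, where $\alpha=\log_2 3$ and $\alpha/3=0.528\ldots$ The result is asymptotic and says nothing about practical lengths. It follows from a distance lower bound for a three-dimensional fractal code over a finite field of characteristic two, valid for arbitrary periodic boundary conditions. For every $\varepsilon>0$, if a certain ratio of the coefficients of this code has large enough degree over $\F_2$, then its distance on a quotient $\Z^3/\Lambda$ of cardinality $n$ is at least $c_\varepsilon\, n/L^{3-\alpha+\varepsilon}$, where $L$ is the largest successive minimum of the lattice $\Lambda$.
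\end{abstract}


\section{Introduction}

\subsection{Motivations}

Two elements $a,b$ of the group algebra of a finite abelian group define a quantum CSS code, known as an Abelian Two-Block Group Algebra (2BGA) code \cite{LP24}. Cyclic groups give the Generalised Bicycle codes \cite{MMM04,KP13}, and products of two cyclic groups give the Bivariate Bicycle codes \cite{IBM24}. The weight $w$ of the stabilizer generators is the total number of terms in $a$ and $b$. The toric code has $w=4$. The codes proposed in \cite{IBM24} as a quantum memory use two trinomials, so that $w=6$, and at short lengths they need far fewer physical qubits than toric codes of the same dimension and distance.

It is natural to ask whether passing from weight four to weight six gains only a constant factor, or whether it changes the way the minimum distance $d$ can grow with the length $N$. For general quantum LDPC codes, the scaling $d\approx\sqrt N$ of the toric code was first exceeded by a polynomial factor in \cite{HHO21}, and linear distance is now known to be possible \cite{PK22,LZ22}. Those constructions rely on expander graphs. By contrast, the Tanner graph of an Abelian 2BGA code of fixed weight has polynomial growth, and there are only polynomially many such codes over a given group. Neither expansion nor the usual counting arguments are available.

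\subsection{Previous results}

Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{AGRSZ25} extended the Bravyi-Terhal bound \cite{BT09} to arbitrary lattice quotients $\Z^D/\Lambda$. They deduced that Abelian 2BGA codes of fixed weight $w\geq4$ satisfy
\begin{equation}
\label{eq:upper}
d=O\big(N^{1-\frac1{w-2}}\big).
\end{equation}
Earlier bounds for cyclic groups are due to Wang and Pryadko \cite{WP22}, and Hopkin, Albert and Williamson \cite{HAW26} describe the codes as compactified fracton models. For $w=4$, the bound \eqref{eq:upper} shows that the toric code has the best possible scaling. For $w=6$, it leaves room up to $N^{3/4}$.

In the other direction, \cite{WP22} gives existence bounds of order $\sqrt N$, together with numerical data for weights $4$, $6$ and $8$ that are consistent with square-root growth. Families of weight six with growing dimension and distance are the subject of \cite{ADVK26}. Rabeti and Mahdavifar \cite{RM26} studied the codes in which $b$ is a Frobenius power of $a$, and bounded their distance from above. We are not aware of any earlier family of Abelian 2BGA codes of weight six for which $d/\sqrt N$ was proved to be unbounded.

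The three-dimensional code that we use is a version, over an extension of $\F_2$, of Yoshida's quantum fractal liquids \cite{Y13}. It is related to Haah's cubic code \cite{H11}. For codes without string operators, Haah \cite[Section 6.2]{H13b} obtained superlinear lower bounds on operator weights, without determining the exponent. To pass $\sqrt N$ in dimension three, one needs an exponent larger than $3/2$.

\subsection{Contributions}

We prove that weight six is enough to break the square-root barrier. Throughout the paper, $\alpha=\log_2 3=1.584\ldots$ is the dimension of the Sierpi\'nski triangle. For $j\geq 2$, let $q_0=2^{3^j}$ and $q=q_0^{3j+1}$, and consider the binary Bivariate Bicycle code defined by
\[
a=y+x+x^q,\qquad b=y^q+x^q+x^{q^2},\qquad x^{q^3-1}=y^{q_0^3-1}=1 .
\]
We show that, as $j\to\infty$, its dimension and minimum distance are
\[
k=N^{1/3+o(1)},\qquad d=N^{\alpha/3+o(1)}=N^{0.528\ldots+o(1)}.
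\]
The same holds for the Generalised Bicycle code obtained by taking for $y$ a suitable power of $x$. The formal statement is Theorem~\ref{thm:bicycle}. In particular the ratio $kd^2/N$, which is bounded for local codes in two dimensions \cite{BPT10}, equals $N^{0.389\ldots+o(1)}$ for these codes. The exponents in $a$ and $b$ grow with $N$. This cannot be avoided, because fixed polynomials in two variables give $d=O(\sqrt N)$ by \cite{AGRSZ25}.

The main work is a lower bound that, like the upper bound of \cite{AGRSZ25}, holds for every lattice quotient. Consider two trinomials $a_0+a_1x_1+a_2x_2$ and $b_0+b_2x_2+b_3x_3$ over a finite field of characteristic two. Theorem~\ref{thm:lower} states that, if $a_2b_0/(a_0b_2)$ has large enough degree over $\F_2$ in terms of $\varepsilon$, then the code they define on $\Z^3/\Lambda$ has distance at least $c_\varepsilon\, n/L^{3-\alpha+\varepsilon}$. Here $n=|\Z^3/\Lambda|$ and $L$ is the largest successive minimum of $\Lambda$. The constant $\alpha$ cannot be increased in this statement (Proposition~\ref{prop:sharp}).

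Our $o(1)$ terms decay very slowly, so the results do not improve any code of practical length. We also leave open the best exponent for weight six, which now lies between $0.528\ldots$ and $3/4$, and the case of weight five.

\subsection{High-level overview of Theorem~\ref{thm:lower}}

Following Haah \cite{H13a}, we regard a syndrome modulo the ideal $(a,b)$ as a charge. For our trinomials, charges are rational functions of one variable, and a logical operator becomes a conserved flow of charge through $\Z^3$. We study the probability $\Psi(r)$ that the flux through a randomly placed $r\times r$ square is non-zero. The union bound gives $\Psi(r)\leq r^2\Psi(1)$, and the aim is to replace $r^2$ by roughly $r^{3-\alpha}$.

We first treat bounded $r$. Suppose that a fixed non-zero charge crosses $T$ consecutive parallel squares. After normalisation, its order of vanishing at a certain point changes by one from each square to the next. A Wronskian argument shows that a square at which this order has $s$ binary digits equal to $1$ must carry weight at least $2^{s-1}$. Summing over the squares gives weight about $T^\alpha$. We choose the scale so that the flux is indeed unlikely to change between nearby squares. Some care is needed here, because the sum is dominated by rare squares. Typical squares contribute only about $T^{3/2}$, which would lead back to $\sqrt N$.

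Next, we use the Frobenius map to show that a coarse-grained flow is again a flow of the same kind. The estimate for bounded $r$ can therefore be iterated, and holds at all scales over a fixed finite field.

Finally, a non-trivial logical operator must have non-zero flux through some face of every fundamental domain of $\Lambda$. We replace these faces by sums of squares with the same boundary. This bounds $\Psi(1)$, and hence the weight of the operator, from below.

\subsection{Organisation of the paper}

Section~\ref{sec:codes} fixes the notation for Abelian 2BGA codes. Section~\ref{sec:lower} states and proves the lower bound for three-dimensional lattice quotients. Section~\ref{sec:bicycle} applies it to binary codes of weight six.


\section{Abelian Two-Block Group Algebra Codes}
\label{sec:codes}

\subsection{Codes and cycles}

Let $\F$ be a finite field of characteristic two, let $G$ be a finite abelian group, and let $a,b\in\F[G]$. Denote by $\bA$ and $\bB$ the matrices of multiplication by $a$ and $b$ on $\F[G]$. The Abelian 2BGA code defined by $(a,b)$ is the CSS code of length $N=2|G|$ with parity-check matrices
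\[
\bH_X=[\bA\,|\,\bB],\qquad \bH_Z=[\bB^\intercal\,|\,\bA^\intercal].
\]
It is a code on qubits when $\F=\F_2$.

\begin{definition}[Cycles]
A cycle is a pair $(f,g)\in\F[G]^2$ such that $af+bg=0$. It is trivial if $(f,g)=(bc,ac)$ for some $c\in\F[G]$. Its weight is the total number of non-zero coefficients of $f$ and $g$.
\end{definition}

The cycles form the kernel of $\bH_X$, and the trivial cycles form the row-space of $\bH_Z$. The dimension $k$ of the code is the dimension of the quotient space. Inverting the elements of $G$ and exchanging the two blocks turns $\bH_X$ into $\bH_Z$. The $X$- and $Z$-distances are therefore equal, and the minimum distance $d$ is the least weight of a non-trivial cycle.

\subsection{Groups of odd order}

When $|G|$ is odd, cycles have the following standard description in terms of characters.

\begin{lemma}
\label{lem:characters}
Let $|G|$ be odd, let $a,b\in\F_2[G]$, and let $\F$ be a finite extension of $\F_2$ such that the exponent of $G$ divides $|\F|-1$. Let $V$ be the set of characters $\chi:G\to\F^*$ with $\chi(a)=\chi(b)=0$. Then $k=2|V|$, and a cycle $(f,g)$ is non-trivial if and only if $(\chi(f),\chi(g))\neq(0,0)$ for some $\chi\in V$.
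\end{lemma}

\textit{Proof:} Extending scalars to $\F$ changes neither ranks nor the solvability of linear systems. The characters identify $\F[G]$ with a product of copies of $\F$. In a factor with $\chi\notin V$, the cycles are exactly the multiples of $(\chi(b),\chi(a))$. In a factor with $\chi\in V$, every pair is a cycle and only $(0,0)$ is trivial. \qed


\section{A lower bound for arbitrary boundary conditions}
\label{sec:lower}

We begin with the facts about lattices and polynomials that the proof requires.

\subsection{Lattices}

Let $\Lambda\subseteq\Z^3$ be a sublattice of index $n$. Its $i$-th successive minimum is the least $R$ such that $\Lambda$ contains $i$ linearly independent vectors of Euclidean norm at most $R$. In dimension three, the successive minima are attained by a basis \cite{NS09}. By Minkowski's second theorem \cite{M03}, their product is at most $\gamma_3^{3/2}n$, where $\gamma_3=2^{1/3}$ is the Hermite constant. Together with Hadamard's inequality, this gives the following.

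\begin{proposition}
\label{prop:basis}
If $\Lambda$ contains three linearly independent vectors of norm at most $L$, then it has a basis $\lambda_1,\lambda_2,\lambda_3$ with $\|\lambda_i\|\leq L$ and $n\leq\|\lambda_1\|\|\lambda_2\|\|\lambda_3\|\leq\sqrt2\,n$.
\end{proposition}

\subsection{Orders of vanishing}

For an integer $v\geq0$, let $s(v)$ be the number of ones in its binary expansion. Massey, Costello and Justesen \cite{MCJ73} showed that in characteristic two, a polynomial with a non-zero root of multiplicity exactly $v$ has at least $2^{s(v)}$ terms. We need a similar statement with arbitrary binary polynomials in place of monomials. It is a consequence of the $p$-adic criterion for the orders of a linear system, see St\"ohr and Voloch \cite[Section 1]{SV86}. We include the proof.

\begin{lemma}
\label{lem:wronskian}
Let $P_1,\ldots,P_\nu\in\F_2[Y]$ have degree less than $\delta$, and let $\eta\in\F$ have degree at least $\delta^2$ over $\F_2$. If a non-zero $\F$-linear combination of the $P_l$ vanishes to order exactly $v$ at $\eta$, then $\nu\geq2^{s(v)}$.
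\end{lemma}

\textit{Proof:} We may assume that the $P_l$ are linearly independent, so that $\nu\leq\delta$. Define row vectors $D_t(Y)\in\F_2[Y]^\nu$ by
\[
\big(P_1(Y+Z),\ldots,P_\nu(Y+Z)\big)=\sum_{t\geq0}D_t(Y)Z^t .
\]
These rows have rank $\nu$ at $Y=0$, hence also over $\F_2(Y)$. Let $\cE$ be the set of those $t$ for which $D_t$ is not an $\F_2(Y)$-linear combination of the earlier rows. Then $|\cE|=\nu$.

The determinant of $(D_t)_{t\in\cE}$ is a non-zero binary polynomial of degree less than $\delta^2$, so it does not vanish at $\eta$. Suppose that $v\notin\cE$. Since specialisation cannot increase rank, the rows $D_0(\eta),\ldots,D_v(\eta)$ have rank at most $|\cE\cap[0,v)|$. They are therefore spanned by the independent rows $D_t(\eta)$ with $t\in\cE\cap[0,v)$. So any combination of the $P_l$ that vanishes to order at least $v$ at $\eta$ vanishes to order at least $v+1$, contrary to the hypothesis. Hence $v\in\cE$.

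An integer $t$ belongs to $\cE$ if and only if there are $c_l\in\F_2(Y)$ such that $\sum_l c_l(Y)P_l(Y+Z)=Z^t+O(Z^{t+1})$. Take such an identity for $t=v$, and substitute $Y+T$ for $Y$ and $Z+T$ for $Z$. In the ring $\F_2(Y)[[Z,T]]$ we obtain
\[
\sum_l c_l(Y+T)P_l(Y+Z)=(Z+T)^v+(\text{terms of total degree}>v).
\]
For $t\leq v$, the coefficient of $T^{v-t}$ is an $\F_2(Y)$-linear combination of the $P_l(Y+Z)$ that equals $\binom vt Z^t+O(Z^{t+1})$. Thus $t\in\cE$ whenever $\binom vt$ is odd. By Lucas' theorem there are $2^{s(v)}$ such values of $t$. \qed

We have $\sum_{t<2^B}2^{s(t)}=3^B$, but most of this sum comes from a vanishing proportion of the integers $t$. The next lemma shows that a subset retains a good part of the sum if it is large and has few boundary pairs in each binary digit.

\begin{lemma}
\label{lem:digits}
Let $T=2^B$ and $\theta:\{0,\ldots,T-1\}\to\{0,1\}$. For $0\leq l<B$, let $J_l$ be the number of $t$ whose $l$-th binary digit is $0$ and for which $\theta(t)\neq\theta(t+2^l)$. Then
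\[
\frac1{3^B}\sum_{t<T}2^{s(t)}\theta(t)\ \geq\ \frac1T\sum_{t<T}\theta(t)-\frac1{4T}\sum_{l<B}\Big(\frac43\Big)^{B-l}J_l .
\]
\end{lemma}

\textit{Proof:} Let $E_l$ be the expectation of $\theta(t)$ when the digits of $t$ are independent, those of index less than $l$ are uniform, and the others equal $1$ with probability $2/3$. The left-hand side is $E_0$, and the first term on the right is $E_B$. The distributions defining $E_l$ and $E_{l+1}$ differ only in the $l$-th digit, whose probabilities change by $1/6$. Any assignment of the other digits has probability at most $2^{-l}(2/3)^{B-1-l}$. Therefore
\[
|E_l-E_{l+1}|\leq\frac16\,2^{-l}\Big(\frac23\Big)^{B-1-l}J_l=\frac1{4T}\Big(\frac43\Big)^{B-l}J_l,
\]
and we sum over $l$. \qed

\subsection{A three-dimensional fractal code}

We identify $\F[\Z^3]$ with the ring $R=\F[x_1^{\pm1},x_2^{\pm1},x_3^{\pm1}]$ and write $x^p=x_1^{p_1}x_2^{p_2}x_3^{p_3}$. The group algebra of $\Z^3/\Lambda$ is the quotient of $R$ by the ideal generated by the $1+x^\lambda$ with $\lambda\in\Lambda$. Two elements of $R$ thus define an Abelian 2BGA code on every finite quotient $\Z^3/\Lambda$.

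\begin{theorem}
\label{thm:lower}
Let $\F$ be a finite field of characteristic two and let $\kappa\geq1$ be an integer. Put $K=2^{11}(\kappa+16)^2$ and $\varepsilon=(\log_2K)/\kappa$. Assume that:
\begin{itemize}
\item $a=a_0+a_1x_1+a_2x_2$ and $b=b_0+b_2x_2+b_3x_3$, where all six coefficients lie in $\F^*$.
\item The element $\omega=a_2b_0/(a_0b_2)$ has degree at least $4^{\kappa+1}$ over $\F_2$.
\item $\Lambda$ is a sublattice of $\Z^3$ of index $n$ that contains three linearly independent vectors of norm at most $L$.
\end{itemize}
Then every non-trivial cycle of the code defined by $(a,b)$ on $\Z^3/\Lambda$ has weight at least
\[
\frac{n}{288K\,(1296L)^{3-\alpha+\varepsilon}} .
\]
\end{theorem}

Note that $\varepsilon\to0$ as $\kappa\to\infty$, and that the condition on $\omega$ does not depend on $\Lambda$. The Sierpi\'nski-shaped logical operators of \cite{Y13} show that the exponent $\alpha$ is the right one.

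\begin{proposition}
\label{prop:sharp}
In the setting of Theorem~\ref{thm:lower}, suppose that $a$ and $b$ vanish at $(1,1,1)$ and that $\Lambda=L\Z^3$ with $L$ a power of two. Then $c_\kappa L^{\alpha-\varepsilon}\leq d\leq L^\alpha$, where $c_\kappa>0$ depends only on $\kappa$.
\end{proposition}

\textit{Proof:} The lower bound is Theorem~\ref{thm:lower}. With $z_i=x_i+1$, the group algebra is $\F[z_1,z_2,z_3]/(z_1^L,z_2^L,z_3^L)$. As $a$, $b$ and $z_2$ are independent linear forms in the $z_i$, it is also $\F[a,b,z_2]/(a^L,b^L,z_2^L)$. So $a^L=0$, while $a^{L-1}$ is not a multiple of $b$. Hence $(a^{L-1},0)$ is a non-trivial cycle. Since $a^{L-1}=a\,a^2a^4\cdots a^{L/2}$ is a product of $\log_2L$ trinomials, its weight is at most $L^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We keep the hypotheses of the theorem throughout this subsection. The equations $a=b=0$ define a line, which we parametrise by
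\[
u_1=\frac{a_0+a_2X}{a_1},\qquad u_2=X,\qquad u_3=\frac{b_0+b_2X}{b_3}.
\]
The substitution $x_i\mapsto u_i$ identifies $\F[x_1,x_2,x_3]/(a,b)$ with $\F[X]$. After inverting the $x_i$, it gives a ring homomorphism
\begin{equation}
\label{eq:charge}
R\longrightarrow\F(X),\qquad x^p\longmapsto u^p=u_1^{p_1}u_2^{p_2}u_3^{p_3},\qquad\text{with kernel }(a,b).
\end{equation}
The roots of $u_1,u_2,u_3$ are $\rho_1=a_0/a_2$, $\rho_2=0$ and $\rho_3=\omega\rho_1$. They are distinct.

We identify $p\in\Z^3$ with the unit cube $p+[0,1]^3$, and denote the standard basis by $\be_1,\be_2,\be_3$. By a \textit{square of side $r$} we mean a set
\[
S_i^r(p)=p+\{z\in[0,r]^3 \,|\, z_i=0\},\qquad p\in\Z^3,\ i\in\{1,2,3\}.
\]
The unit square $S^1_i(p)$ separates the cubes $p-\be_i$ and $p$.

\begin{definition}[Flows]
A flow assigns to each unit square $S_i^1(p)$ a vector $\varphi_i(p)\in\F(X)^m$, for some fixed $m\geq1$, in such a way that:
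\begin{itemize}
\item[(F1)] $\sum_{i=1}^3\big(\varphi_i(p)+\varphi_i(p+\be_i)\big)=0$ for every $p\in\Z^3$.
\item[(F2)] $u^{-p}\varphi_i(p)$ is a vector of polynomials of degree at most $1$, and depends only on $i$ and on the class of $p$ modulo $\Lambda$.
\end{itemize}
\end{definition}

Every cycle $(f,g)$ gives a flow with $m=1$. View $f$ and $g$ as $\Lambda$-periodic functions on $\Z^3$, set $a_3=b_1=0$, and define
\begin{equation}
\label{eq:flow}
\varphi_i(p)=u^p\big(a_if(p-\be_i)+b_ig(p-\be_i)\big).
\end{equation}
Property (F2) is clear. The equation $af+bg=0$ gives $\sum_i\varphi_i(p)=u^p(a_0f(p)+b_0g(p))$. The identities $\sum_{i=1}^3a_iu_i=a_0$ and $\sum_{i=1}^3b_iu_i=b_0$ give the same value for $\sum_i\varphi_i(p+\be_i)$. This proves (F1).

A \textit{surface} is a finite set of unit squares. Surfaces are added modulo $2$, and the boundary $\partial\Sigma$ of a surface $\Sigma$ is the set of unit edges that lie in an odd number of its squares. The \textit{flux} of a flow through $\Sigma$ is the sum of its values on the squares of $\Sigma$. A surface without boundary is a sum of boundaries of unit cubes, so by (F1) the flux through $\Sigma$ depends only on $\partial\Sigma$. Translating $\Sigma$ by $\lambda\in\Lambda$ multiplies the flux by $u^\lambda$.

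Let $\Phi_i^r(p)$ denote the flux through $S_i^r(p)$, and define
\[
\Psi(r)=\sum_{i=1}^3\Pr\big[\Phi_i^r(p)\neq0\big].
\]
Here and below, $p$ is uniformly distributed over a set of representatives of $\Z^3/\Lambda$. All the events that we consider are $\Lambda$-periodic, so their probabilities are invariant under translation. The union bound gives $\Psi(r)\leq r^2\Psi(1)$.

Our first step relates the flux through a square to the support of the flow inside it.

\begin{lemma}
\label{lem:square}
Let $r\leq2^\kappa$. Suppose that some coordinate of $\Phi_i^r(p)$ is non-zero and has valuation $p_i+v$ at $X=\rho_i$. Then $v\geq0$, and the flow is non-zero on at least $2^{s(v)-1}$ unit squares of $S_i^r(p)$.
\end{lemma}

\textit{Proof:} Let $i',i''$ be the other two directions, and let $W$ be the number of unit squares of $S_i^r(p)$ on which the flow is non-zero. Put $Y=(X+\rho_{i'})/(\rho_{i'}+\rho_{i''})$. Then $u_{i'}$ and $u_{i''}$ are scalar multiples of $Y$ and $Y+1$. By (F2), the given coordinate divided by $u^p$ is an $\F$-linear combination of at most $2W$ polynomials of the form $Y^l(Y+1)^{l'}$ with $l+l'\leq 2r-1$. Since $u^p$ has valuation $p_i$ at $\rho_i$, this combination vanishes to order exactly $v$ at
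\[
Y=\eta=\frac{\rho_i+\rho_{i'}}{\rho_{i'}+\rho_{i''}} .
\]
In particular $v\geq0$. The element $\eta$ is the ratio of two distinct elements of $\{1,\omega,1+\omega\}$, so $\F_2(\eta)=\F_2(\omega)$. Lemma~\ref{lem:wronskian} with $\delta=2^{\kappa+1}$ gives $2W\geq2^{s(v)}$. \qed

We can now improve on the union bound at bounded scales. Note that $8/3=2^{3-\alpha}$.

\begin{lemma}
\label{lem:bounded}
Every flow satisfies $\Psi(2^h)\leq K(8/3)^h\,\Psi(1)$ for $0\leq h\leq\kappa$.
\end{lemma}

\textit{Proof:} Let $M$ be the maximum of $(3/8)^h\Psi(2^h)$ over $0\leq h\leq\kappa$. Fix an $h$ that attains it and put $r=2^h$. We must show that $M\leq K\Psi(1)$. Let $h_0$ be the least integer such that $(4/3)^{h_0}\geq6(\kappa+16)$. Since $3/2<(4/3)^2$, we have $(3/2)^{h_0}\leq64(\kappa+16)^2$. It is therefore enough to prove
\begin{equation}
\label{eq:goal}
M\leq24\,(3/2)^{h_0}\,\Psi(1).
\end{equation}
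For $h\leq h_0$, this follows from $\Psi(r)\leq r^2\Psi(1)$. Assume that $h>h_0$, and put $B=h-h_0$ and $T=2^B$.

Choose a direction $i$ with $\Pr[\Phi_i^r(p)\neq0]\geq\Psi(r)/3$. For an integer $t$, let $\Phi(t)$ be the flux through $S_i^r(p-t\be_i)$, and let $W(t)$ be the number of unit squares of $S_i^r(p-t\be_i)$ on which the flow is non-zero.

We first show that $\Phi(t)$ rarely changes. Let $0\leq l\leq B$. The squares with parameters $t$ and $t+2^l$ are opposite faces of a box. The box has four other faces, two perpendicular to each remaining direction, and each of them is made of $r/2^l$ squares of side $2^l$. The total flux through the boundary of the box is zero. Hence, by the definition of $M$,
\begin{equation}
\label{eq:step}
\Pr[\Phi(t)\neq\Phi(t+2^l)]\leq2\,\frac r{2^l}\,\Psi(2^l)\leq2Mr\Big(\frac43\Big)^l.
\end{equation}
Put $\Delta=Mr(4/3)^B$. As $\Psi(r)=Mr(4/3)^h$, we have $\Delta=(3/4)^{h_0}\Psi(r)$. Writing $t$ in binary and summing \eqref{eq:step} over its digits, we get
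\begin{equation}
\label{eq:drift}
\Pr[\Phi(t)\neq\Phi(0)]\leq8\Delta\qquad\text{for }0\leq t<2T.
\end{equation}

Now fix $p$ with $\Phi(0)\neq0$. Choose a non-zero coordinate of $\Phi(0)$, and write its valuation at $\rho_i$ as $p_i+v$, where $v\geq0$. Let $t_0\in[0,T)$ be such that $T$ divides $v+t_0$. For $0\leq t<T$, set $\theta(t)=1$ if $\Phi(t_0+t)=\Phi(0)$, and $\theta(t)=0$ otherwise. If $\theta(t)=1$, then the chosen coordinate of $\Phi(t_0+t)$ has valuation $(p_i-t_0-t)+(v+t_0+t)$. Since $s(v+t_0+t)\geq s(t)$, Lemma~\ref{lem:square} gives $W(t_0+t)\geq2^{s(t)-1}$. By Lemma~\ref{lem:digits},
\begin{align*}
\frac2{3^B}\sum_{t=0}^{2T-1}W(t)\ \geq\ \mathbf 1_{\Phi(0)\neq0}&-\frac1T\sum_{t=0}^{2T-1}\mathbf 1_{\Phi(t)\neq\Phi(0)}\\
&-\frac1{4T}\sum_{l<B}\Big(\frac43\Big)^{B-l}\ \sum_{t=0}^{2T-1}\mathbf 1_{\Phi(t)\neq\Phi(t+2^l)} .
\end{align*}
This inequality no longer involves $v$ or $t_0$, and it holds trivially when $\Phi(0)=0$. We take its expectation over $p$. Each $W(t)$ has expectation at most $r^2\Psi(1)$. Using \eqref{eq:step}, \eqref{eq:drift} and the choice of $h_0$, we obtain
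\[
4\Big(\frac23\Big)^Br^2\,\Psi(1)\ \geq\ \frac{\Psi(r)}3-16\Delta-B\Delta\ \geq\ \frac{\Psi(r)}6 .
\]
Finally $(2/3)^Br^2=(3/2)^{h_0}(8/3)^h$ and $\Psi(r)=M(8/3)^h$, which gives \eqref{eq:goal}. \qed

The degree of $\omega$ only allows Lemma~\ref{lem:square} to be used up to the scale $2^\kappa$. To go further we use the self-similarity given by the Frobenius map, which also underlies the renormalisation of fractal codes in \cite{Y13,H14}. This is the reason for allowing flows with any number $m$ of coordinates.

\begin{lemma}
\label{lem:all scales}
Every flow satisfies $\Psi(r)\leq Kr^{3-\alpha+\varepsilon}\,\Psi(1)$ for every power of two $r$.
\end{lemma}

\textit{Proof:} Let $r$ be a power of two. Since $\F$ is perfect, every $z\in\F(X)$ can be written uniquely as $z=\sum_{l=0}^{r-1}X^lz_l^{\,r}$ with $z_l\in\F(X)$. The map $C(z)=(z_0,\ldots,z_{r-1})$ is additive and injective, and satisfies $C(c^rz)=c\,C(z)$ for $c\in\F(X)$. It sends a polynomial of degree at most $2r-1$ to a vector of polynomials of degree at most $1$. We apply $C$ to vectors coordinate by coordinate.

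For $o\in\Z^3$, define
\[
\varphi^o_i(p)=C\big(u^{-o}\,\Phi_i^r(o+rp)\big)\in\F(X)^{mr}.
\]
We claim that $\varphi^o$ is a flow. Property (F1) holds because the flux of $\varphi$ through the boundary of a cube of side $r$ is zero. By (F2) for $\varphi$, we have $u^{-o}\Phi_i^r(o+rp)=u^{rp}P$, where $P$ is a vector of polynomials of degree at most $2(r-1)+1$ that is $\Lambda$-periodic in $p$. Hence $\varphi_i^o(p)=u^pC(P)$, which proves (F2) for $\varphi^o$.

The flux of $\varphi^o$ through $S_i^{r'}(p)$ is $C(u^{-o}\Phi_i^{rr'}(o+rp))$. It vanishes exactly when $\Phi_i^{rr'}(o+rp)$ does. So if $\Psi^o$ denotes the function $\Psi$ of the flow $\varphi^o$, the average of $\Psi^o(r')$ over representatives $o$ of $\Z^3/\Lambda$ equals $\Psi(rr')$. Applying Lemma~\ref{lem:bounded} to each $\varphi^o$ and averaging, we get
\[
\Psi(2^hr)\leq K(8/3)^h\,\Psi(r)\qquad\text{for }0\leq h\leq\kappa .
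\]
By induction, $\Psi(2^h)\leq K^{1+h/\kappa}(8/3)^h\,\Psi(1)$ for all $h\geq0$. This is the claim, since $K^{1/\kappa}=2^\varepsilon$. \qed

We pass from squares to arbitrary surfaces by moving the boundary to coarser and coarser grids, in the manner of Federer and Fleming \cite{FF60}.

\begin{lemma}
\label{lem:surfaces}
Let $\Sigma$ be a surface whose boundary has $\ell$ edges. For every flow, the probability that the flux through $p+\Sigma$ is non-zero is at most $144K\ell^{3-\alpha+\varepsilon}\,\Psi(1)$.
\end{lemma}

\textit{Proof:} Let $\Gamma=\partial\Sigma$. For $o\in\{0,1\}^3$, let $\pi:\Z^3\to o+2\Z^3$ round each coordinate down. A unit edge $[z,z+\be_i]$ is mapped to a point for half of the choices of $o$, and to an edge of the grid $o+2\Z^3$ for the other half. So for some $o$, the sum $\Gamma'$ of the images of the edges of $\Gamma$ is a closed curve modulo $2$ with at most $\ell/2$ edges of this coarser grid.

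For each vertex $z$, fix a shortest lattice path from $z$ to $\pi(z)$. An edge $[z,z+\be_i]$, its image, and the paths from its two endpoints form a closed curve inside the cube $\pi(z)+[0,2]^3$. This curve bounds a subset of the $36$ unit squares of that cube. When we sum over the edges of $\Gamma$, each path occurs an even number of times. Hence $\Gamma+\Gamma'$ is the boundary of a sum of at most $36\ell$ unit squares.

We repeat the argument with $\Gamma'$ in the coarser grid, and so on. In the grid of mesh $r$ the curve has at most $\ell/r$ edges, so it is empty once $r>\ell$. Thus $\Sigma$ has the same boundary as a sum of squares whose sides are powers of two $r\leq\ell$, with at most $36\ell/r$ squares of side $r$. By Lemma~\ref{lem:all scales}, the probability in question is at most
\[
\sum_{r}\frac{36\ell}r\,\Psi(r)\leq36K\ell\,\Psi(1)\sum_{r}r^{2-\alpha+\varepsilon}.
\]
The last sum is geometric with ratio at least $4/3$, so it is at most $4\ell^{2-\alpha+\varepsilon}$. \qed

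We now bring in the boundary conditions. Let $\Omega\subset\Z^3$ be a set of representatives of $\Z^3/\Lambda$. Its translates $\Omega+\lambda$ with $\lambda\in\Lambda$, which we call \textit{tiles}, partition the unit cubes. For $\lambda\in\Lambda\setminus\{0\}$, let $\Sigma_\lambda(\Omega)$ be the surface made of the unit squares that separate a cube of $\Omega$ from a cube of $\Omega+\lambda$. Only finitely many of these surfaces are non-empty.

\begin{lemma}
\label{lem:trivial}
Let $(f,g)$ be a cycle and let $\varphi$ be its flow \eqref{eq:flow}. If the flux of $\varphi$ through $\Sigma_\lambda(\Omega)$ is zero for every $\lambda\in\Lambda\setminus\{0\}$, then $(f,g)$ is trivial.
\end{lemma}

\textit{Proof:} Let $\tilde f,\tilde g\in R$ be the lifts of $f,g$ supported on $\Omega$. Write $a\tilde f+b\tilde g=\sum_{\lambda\in\Lambda}\sigma_\lambda$, where $\sigma_\lambda$ is supported on $\Omega+\lambda$. The element $\sum_\lambda x^{-\lambda}\sigma_\lambda$ is supported on $\Omega$ and reduces to $af+bg=0$ modulo $\Lambda$, so it is zero. Adding it and grouping $\lambda$ with $-\lambda$, we obtain
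\begin{equation}
\label{eq:syndrome}
a\tilde f+b\tilde g=\sum_{\pm\lambda\neq0}(1+x^{-\lambda})(\sigma_\lambda+x^\lambda\sigma_{-\lambda}),
\end{equation}
where the sum has one term for each pair $\{\lambda,-\lambda\}$.

For $\lambda\neq0$, the element $\sigma_\lambda$ is the sum of $(a_if(p)+b_ig(p))x^{p+\be_i}$ over all $(p,i)$ with $p\in\Omega$ and $p+\be_i\in\Omega+\lambda$. Likewise, $x^\lambda\sigma_{-\lambda}$ is the same sum over all $(p,i)$ with $p\in\Omega+\lambda$ and $p+\be_i\in\Omega$. The homomorphism \eqref{eq:charge} sends each such term to $\varphi_i(p+\be_i)$. It therefore sends $\sigma_\lambda+x^\lambda\sigma_{-\lambda}$ to the flux through $\Sigma_\lambda(\Omega)$, which is zero. Hence $\sigma_\lambda+x^\lambda\sigma_{-\lambda}\in(a,b)$.

By \eqref{eq:syndrome}, we can then write $a\tilde f+b\tilde g=af'+bg'$, where $f',g'\in R$ reduce to zero modulo $\Lambda$. So $a(\tilde f+f')=b(\tilde g+g')$. As $a$ and $b$ are coprime in the unique factorisation domain $R$, there is $c\in R$ with $\tilde f+f'=bc$ and $\tilde g+g'=ac$. Reducing modulo $\Lambda$ shows that $(f,g)$ is trivial. \qed

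It remains to choose $\Omega$ so that the surfaces $\Sigma_\lambda(\Omega)$ have short boundaries.

\begin{lemma}
\label{lem:domain}
If every non-zero vector of $\Lambda$ has norm greater than $2$, then there is a set of representatives $\Omega$ such that $\sum_{\lambda\neq0}|\partial\Sigma_\lambda(\Omega)|\leq432L$.
\end{lemma}

\textit{Proof:} Take the basis of Proposition~\ref{prop:basis}, and let $\lambda_1^*,\lambda_2^*,\lambda_3^*$ be the dual basis. We have $\|\lambda_1^*\|=\|\lambda_2\times\lambda_3\|/n\leq\sqrt2/\|\lambda_1\|$, and similarly for the other indices. Choose $\tau$ uniformly in $[0,1)^3$ and put
\[
\Omega=\{z\in\Z^3\,|\,0\leq\langle\lambda_i^*,z\rangle+\tau_i<1\text{ for }i=1,2,3\}.
\]
The tile containing $z$ is determined by the three integers $\lfloor\langle\lambda_i^*,z\rangle+\tau_i\rfloor$.

Call a unit edge \textit{singular} if the four cubes around it belong to at least three different tiles. These cubes are indexed by points at mutual distance at most $\sqrt2$, on which $\langle\lambda_i^*,\cdot\rangle$ varies by at most $2/\|\lambda_i\|<1$. So the $i$-th integer takes at most two values on them, and it takes two values with probability at most $2/\|\lambda_i\|$, independently for each $i$. A singular edge requires this to happen for at least two indices. Its probability is therefore at most
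\[
\sum_{i<i'}\frac4{\|\lambda_i\|\|\lambda_{i'}\|}\leq\frac{12L}n .
\]
There are $3n$ unit edges modulo $\Lambda$, so for some $\tau$ at most $36L$ of them are singular.

If the cubes around an edge belong to only two tiles, then an even number of the squares around it separate these tiles. Hence every edge of $\partial\Sigma_\lambda(\Omega)$ is singular. Such an edge also belongs to a cube of $\Omega$. Each class of edges modulo $\Lambda$ has at most four members that belong to a cube of $\Omega$, and each member lies in $\partial\Sigma_\lambda(\Omega)$ for at most three values of $\lambda$. The total is at most $12\cdot36L$. \qed

\textit{Proof of Theorem~\ref{thm:lower}:} Let $(f,g)$ be a non-trivial cycle of weight $W$ on $\Z^3/\Lambda$. Its periodic lift to $\Z^3/3\Lambda$ is a cycle. The natural projection of group algebras sends trivial cycles to trivial cycles, and sends this lift to $27(f,g)=(f,g)$. The lift is therefore non-trivial. We apply the preceding lemmas to the lattice $3\Lambda$, whose non-zero vectors have norm at least $3$, with $3L$ in place of $L$.

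Let $\varphi$ be the flow \eqref{eq:flow}. Each non-zero coefficient of $f$ or $g$ contributes to two unit squares, so $\Psi(1)\leq2W/n$. Let $\Omega$ be given by Lemma~\ref{lem:domain}, and put $\ell_\lambda=|\partial\Sigma_\lambda(\Omega)|$, so that $\sum_\lambda\ell_\lambda\leq1296L$. For every $p\in\Z^3$, the set $p+\Omega$ is again a set of representatives, and $\Sigma_\lambda(p+\Omega)=p+\Sigma_\lambda(\Omega)$. By Lemma~\ref{lem:trivial}, at least one of these surfaces has non-zero flux. Lemma~\ref{lem:surfaces} now gives
\[
1\leq144K\,\Psi(1)\sum_{\lambda\neq0}\ell_\lambda^{\,3-\alpha+\varepsilon}\leq288K\,\frac Wn\,(1296L)^{3-\alpha+\varepsilon},
\]
where we used $3-\alpha+\varepsilon\geq1$. \qed


\section{Minimum distance of Bicycle codes of weight six}
\label{sec:bicycle}

Theorem~\ref{thm:lower} needs coefficients in a large field. Writing these coefficients in a basis over $\F_2$ would increase the weight of the stabilizer generators. We avoid this by letting a group element $y$ supply them, through its values on characters.

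\begin{theorem}
\label{thm:bicycle}
For $j\geq2$, let $q_0=2^{3^j}$, $q=q_0^{3j+1}$ and $e=(q^3-1)/(q_0^3-1)$. Let $G$ be one of the following groups:
\begin{itemize}
\item (Bivariate case) $G=\langle x\rangle\times\langle y\rangle$, where $x$ has order $q^3-1$ and $y$ has order $q_0^3-1$.
\item (Cyclic case) $G=\langle x\rangle$, where $x$ has order $q^3-1$, and $y=x^e$.
\end{itemize}
The binary Abelian 2BGA code defined by $a=y+x+x^q$ and $b=y^q+x^q+x^{q^2}$ has stabilizer generators of weight six. As $j\to\infty$, its length $N$, dimension $k$ and minimum distance $d$ satisfy
\[
k=N^{1/3+o(1)}\qquad\text{and}\qquad d=N^{\alpha/3+o(1)}.
\]
\end{theorem}

To prove Theorem~\ref{thm:bicycle}, we first count the characters that vanish on $a$ and $b$. We then show that each of them leads to a ratio $\omega$ of large degree, and use it to map a binary logical operator to a non-trivial cycle of a three-dimensional code.

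Let $\F=\F_{q^3}$. It contains $\F_{q_0^3}$, and the exponent of $G$ is $|\F|-1$. For a character $\chi:G\to\F^*$, write $\xi=\chi(x)$ and $t=\chi(y)$, so that $t\in\F_{q_0^3}^*$. Since $b=a^q$, the set $V$ of Lemma~\ref{lem:characters} is defined by the single equation
\begin{equation}
\label{eq:zero}
\xi+\xi^q=t .
\end{equation}
The $\F_q$-linear map $\xi\mapsto\xi+\xi^q$ on $\F$ has kernel $\F_q$, and its image is the kernel of the trace $t\mapsto t+t^q+t^{q^2}$. As $3j+1\equiv1\pmod3$, we have $t^q=t^{q_0}$ for $t\in\F_{q_0^3}$. So for $t\in\F_{q_0^3}^*$, equation \eqref{eq:zero} has a solution in $\F$ if and only if
\begin{equation}
\label{eq:trace}
t+t^{q_0}+t^{q_0^2}=0 .
\end{equation}
There are $q_0^2-1$ such values of $t$. For each of them, the solutions form a coset $\xi_0+\F_q$ with $\xi_0\notin\F_q$.

\begin{lemma}
\label{lem:dimension}
In the bivariate case, $k=2(q_0^2-1)q$. In the cyclic case,
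\[
\Big|\,k-\frac{2(q_0^2-1)q}{q_0^3-1}\,\Big|\leq4(q_0^2-1)\sqrt q .
\]
\end{lemma}

\textit{Proof:} By Lemma~\ref{lem:characters}, $k=2|V|$. In the bivariate case, every pair $(\xi,t)\in\F^*\times\F_{q_0^3}^*$ defines a character, and the formula follows from the count above.

In the cyclic case we must also impose $\xi^e=t$. We use the following estimate of Katz \cite[Theorem 1]{K89}: if $\xi_0$ generates $\F_{q^m}$ over $\F_q$ and $\psi$ is a non-trivial complex character of $\F_{q^m}^*$, then $|\sum_{z\in\F_q}\psi(\xi_0+z)|\leq(m-1)\sqrt q$. Fix $t$ satisfying \eqref{eq:trace}. The number of $\xi\in\xi_0+\F_q$ with $\xi^e=t$ is
\[
\frac1{q_0^3-1}\sum_\psi\psi(t)^{-1}\sum_{z\in\F_q}\psi\big((\xi_0+z)^e\big),
\]
where $\psi$ runs over the complex characters of $\F_{q_0^3}^*$. The map $\xi\mapsto\xi^e$ sends $\F^*$ onto $\F_{q_0^3}^*$, so Katz's estimate with $m=3$ applies to each non-trivial $\psi$. The number of solutions thus differs from $q/(q_0^3-1)$ by at most $2\sqrt q$. We conclude by summing over $t$. \qed

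\begin{lemma}
\label{lem:degree}
If $t\in\F_{q_0^3}^*$ satisfies \eqref{eq:trace}, then $\omega=t^{q-1}$ has degree $3^{j+1}$ over $\F_2$.
\end{lemma}

\textit{Proof:} We have $\omega=t^{q_0-1}$, and dividing \eqref{eq:trace} by $t$ gives $1+\omega+\omega^{q_0+1}=0$. If $\omega$ were in $\F_{q_0}$, it would satisfy $1+\omega+\omega^2=0$. This is impossible, because $\F_{q_0}$ has odd degree over $\F_2$. The field $\F_{q_0^3}$ has degree $3^{j+1}$, so all its proper subfields lie in $\F_{q_0}$. Hence $\omega$ generates $\F_{q_0^3}$. \qed

\textit{Proof of Theorem~\ref{thm:bicycle}:} In both cases $y$, $x$ and $x^q$ are distinct, and raising to the power $q$ is an automorphism of $G$. So $a$ and $b$ have three terms each. Since $q_0=q^{o(1)}$, we have $N=q^{3+o(1)}$, and Lemma~\ref{lem:dimension} gives $k>0$ and $k=q^{1+o(1)}$. It remains to prove that $d=q^{\alpha+o(1)}$.

The upper bound is obtained as in \cite[Corollary 6]{RM26}. Since $b=a^q$, the pair $(a^{q-1},1)$ is a cycle. It is non-trivial by Lemma~\ref{lem:characters}, as $V$ is not empty. The element $a^{q-1}$ is a product of $\log_2q$ trinomials, so $d\leq q^\alpha+1$.

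For the lower bound, let $(f,g)$ be a non-trivial binary cycle. By Lemma~\ref{lem:characters}, there is $\chi\in V$ with $(\chi(f),\chi(g))\neq(0,0)$. Let $\bar G=G/\langle y\rangle$, and consider the ring homomorphism
\[
\F[G]\longrightarrow\F[\bar G],\qquad z\longmapsto\chi(z)\bar z\quad(z\in G).
\]
It does not increase weights. Let $x_1,x_2,x_3$ be the classes of $x,x^q,x^{q^2}$ in $\bar G$. The images of $a$ and $b$ are
\[
\bar a=t+\xi x_1+\xi^qx_2,\qquad\bar b=t^q+\xi^qx_2+\xi^{q^2}x_3,
\]
and the image $(\bar f,\bar g)$ of $(f,g)$ is a cycle for $(\bar a,\bar b)$. The trivial character of $\bar G$ sends $\bar a$ and $\bar b$ to $\chi(a)=\chi(b)=0$, so it vanishes on all trivial cycles. It sends $(\bar f,\bar g)$ to $(\chi(f),\chi(g))\neq(0,0)$. Hence $(\bar f,\bar g)$ is non-trivial.

The generators $x_1,x_2,x_3$ identify $\bar G$ with a quotient $\Z^3/\Lambda$. Its cardinality is $q^3-1$ in the bivariate case and $e$ in the cyclic case, so $n=q^{3-o(1)}$. The lattice $\Lambda$ contains the linearly independent vectors
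\[
(q,-1,0),\qquad(0,q,-1),\qquad(-1,0,q),
\]
so we may take $L=q+1$. The ratio $\omega$ attached to $(\bar a,\bar b)$ is $t^{q-1}$, which has degree $3^{j+1}$ by Lemma~\ref{lem:degree}. Theorem~\ref{thm:lower} therefore applies with $\kappa=\lfloor j/2\rfloor$. For this choice $K=O(j^2)=q^{o(1)}$ and $\varepsilon=O((\log j)/j)$, independently of $\chi$. We conclude that
\[
d\geq\frac n{288K\,(1296(q+1))^{3-\alpha+\varepsilon}}=q^{\alpha-o(1)} .
\]
\qed


\end{document}
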